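# Stochastic Saddle Search on a Critical Manifold: The Eigenvector Solver Selects the Saddle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle points often come in continuous families, and a search algorithm returns only one member. We determine which one is returned by stochastic saddle search. Near a Morse–Bott manifold of index-$k$ saddles, the iterates approach the manifold with high probability and follow an explicit diffusion on it, with an error bound that is uniform in time. The diffusion depends on how the unstable directions are computed, even when their error tends to zero. For isotropic gradient noise, its equilibrium density is proportional to $D_+^{-1/2}D_-^{1/2-2\theta}$, where $D_\pm$ are the products of the moduli of the positive and negative Hessian eigenvalues. Here $\theta=1$ for exact eigenvectors and $\theta=\gamma/(1+\gamma)$ for one eigenvector step of relative size $\gamma$. A warm-started solver whose tolerance is polynomially larger than the square root of the step size gives $\theta=0$, which for $k=1$ is the Eyring–Kramers weight. In a linear network, the same parameter decides whether the weights stay confined or escape to infinity.

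## 1. Introduction

Saddle points control transitions between metastable states and organize the loss landscapes of neural networks. A standard way to compute them is to reflect the gradient in the unstable directions of the Hessian, as in the dimer method [7], the gentlest ascent dynamics [5] and the high-index saddle dynamics [19]. Shi, Zhang and Du [17] introduced a version that uses stochastic gradients. It obtains the unstable directions from a warm-started inner loop, which stops at a prescribed residual tolerance. They proved local convergence to a nondegenerate saddle at the rate $O(1/n)$.

One experiment in [17] concerns a linear network, whose saddles are not isolated. In such a landscape, convergence leaves a basic question open: *which saddle does the algorithm find?* One might expect the eigenvector solver to be irrelevant once it is accurate. We show that it changes the answer at leading order.

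For isolated saddles, convergence with inexact directions is studied in [14, 17, 4], and Du and Shi [3] showed that a single eigenvector update per iteration preserves the deterministic tail rate. For critical manifolds, Luo, Yin, Zhang and Zhang [13] proved linear convergence of the deterministic method; see also [12]. Noise-induced motion along a manifold of equilibria goes back to Katzenberger [8]. Li, Wang and Arora [11] computed it for stochastic gradient descent near a manifold of minimizers, where isotropic noise produces a log-determinant drift; see also [16]. These are the closest earlier results. The framework of [8] gives finite-time limits for smooth updates, whereas a tolerance test is discontinuous and has memory.

The main contribution of this work is the selection law for saddle search, which to our knowledge has not been considered before. For isotropic noise and step size $\alpha$, the selected saddle has density proportional to
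$$
\rho_\theta=D_+^{-1/2}\,D_-^{\,1/2-2\theta}. \tag{1.1}
$$

| Computation of the unstable directions | $\theta$ | Exponent of $D_-$ |
|---|---|---|
| Exact, or tolerance $\alpha^s$ with $s>1/2$ | $1$ | $-3/2$ |
| One stochastic step of size $\gamma\alpha$ | $\gamma/(1+\gamma)$ | $(1-3\gamma)/(2+2\gamma)$ |
| Warm start, tolerance $\alpha^s$ with $0<s<1/2$ | $0$ | $1/2$ |

Thus exact eigenvectors favor weakly unstable saddles, and a loose tolerance favors strongly unstable ones. The result covers every index and anisotropic noise. It also holds up to infinite time, so it describes the limit point of the algorithm.

The proof uses perturbed test functions [9] and the backward Kolmogorov equation, as in [6]. Its new ingredients are a corrector for the tilt of the reflection and a bound on how often the inner loop is triggered. Drifts that depend on a ratio of two fast time scales are known in other noisy systems [15].

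Section 2 describes the setting, and Section 3 proves convergence to the manifold. Section 4 identifies the motion along it and ends with the main result, Theorem 4.9. Section 5 treats three examples, and Section 6 discusses the scope of the results.

## 2. Saddle manifold and stochastic saddle search

Write $H(x)=\nabla^2f(x)$, with eigenvalues $\lambda_1(x)\le\dots\le\lambda_d(x)$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $|H|=(H^2)^{1/2}$.

**Assumption 2.1 (Saddle manifold).** The function $f:\mathbb R^d\to\mathbb R$ is smooth, and $\mathcal M$ is a compact connected smooth submanifold of positive dimension without boundary. For $y\in\mathcal M$, we have $\nabla f(y)=0$ and $\ker H(y)=T_y\mathcal M$, and $H(y)$ has $k\ge1$ negative eigenvalues.

The analysis is local, so we may take all derivatives of $f$ to be bounded. Let $\mu>0$ be a lower bound for the moduli of the nonzero eigenvalues on $\mathcal M$. Let $D_+(y)$ and $D_-(y)$ be the products of the moduli of the positive and of the negative eigenvalues. The orthogonal projections onto the tangent and normal spaces are $\Pi(y)$ and $N(y)$.

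For $x$ near $\mathcal M$, let $y(x)$ be the nearest point of $\mathcal M$ and put $z(x)=x-y(x)$. We work in a tube where these maps are smooth and $\|H(x)-H(y(x))\|\le\mu/8$. There the spectral projection $P_-(x)$ for the $k$ lowest eigenvalues of $H(x)$ is smooth.

The stochastic saddle search [17] is
$$
x_{n+1}=x_n-\alpha_n(I-2P_n)\big(\nabla f(x_n)+\xi_{n+1}\big), \tag{2.1}
$$
where $P_n$ is the rank-$k$ orthogonal projection onto the computed unstable directions. We write $\mathbb E_n$ for expectation given the history $\mathcal F_n$ up to $(x_n,P_n)$, and set $y_n=y(x_n)$, $z_n=z(x_n)$.

**Assumption 2.2 (Noise).** We have $\mathbb E_n\xi_{n+1}=0$, $\mathbb E_n\xi_{n+1}\xi_{n+1}^\top=\Sigma(x_n)$ and $\mathbb E_n|\xi_{n+1}|^j\le C_j$ for all $j$. The matrix $\Sigma$ is smooth, and its quadratic form is positive definite on each $T_y\mathcal M$.

Call a rank-$k$ orthogonal projection $P$ *$\delta$-accurate at $x$* if
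$$
\|(I-P)H(x)P\|\le\delta,\qquad v^\top H(x)v\le\tfrac12\lambda_k(x)|v|^2\quad\text{for } v\in\operatorname{range}P .
$$
The second condition serves to exclude the wrong invariant subspaces. We consider three rules for $P_n$.

**(R1) Tight tolerance.** For a fixed $s\in(1/2,1]$, each $P_n$ is $\alpha_n^s$-accurate at $x_n$. This includes exact eigenvectors.

**(R2) One eigenvector step.** Fix $\gamma>0$ and put $Q_n=I-P_n$. Let $H_{n+1}=H(x_{n+1})+Z_{n+1}$ be a symmetric Hessian sample. Given $(\mathcal F_n,\xi_{n+1})$, the error $Z_{n+1}$ has mean zero and bounded moments of every order. Then $P_{n+1}$ projects onto the range of $P_n-\gamma\alpha_nQ_nH_{n+1}P_n$. This range is a graph over $\operatorname{range}P_n$, so
$$
P_{n+1}-P_n=-\gamma\alpha_n(Q_nH_{n+1}P_n+P_nH_{n+1}Q_n)+O(\alpha_n^2\|H_{n+1}\|^2). \tag{2.2}
$$

**(R3) Loose tolerance.** Fix $s\in(0,1/2)$, $\kappa\in(0,1)$ and deterministic tolerances with $\delta_n\ge\alpha_n^s$ and $\delta_n/2\le\delta_{n+1}\le\delta_n$. The projection $P_0$ is $\delta_0$-accurate at $x_0$. If $P_n$ is $\delta_{n+1}$-accurate at $x_{n+1}$, then $P_{n+1}=P_n$. Otherwise a *refresh* occurs, and some solver returns a $\delta_{n+1}$-accurate $P_{n+1}$. Given $(\mathcal F_n,\xi_{n+1})$, the output is $(1-\kappa)\delta_{n+1}$-accurate with probability at least $\kappa$. When it is, we say that the refresh has a *margin*.

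Rule (R3) is the subspace form of the inner loop in [17], and it allows a constant tolerance. The margin condition says that the solver does not always stop right at the threshold. It holds, for example, if a triggered loop runs until the residual is at most $\delta_{n+1}/2$.

Each rule has a parameter $\theta$ and an error level $\varepsilon_n$:
$$
(\theta,\varepsilon_n)=
\begin{cases}
\big(1,\ \alpha_n^{s-1/2}\big)&\text{(R1)},\\
\big(\gamma/(1+\gamma),\ \alpha_n^{1/2}\big)&\text{(R2)},\\
\big(0,\ \delta_n+\alpha_n^{\eta}\big),\quad \eta=(1/2-s)/3&\text{(R3)}.
\end{cases} \tag{2.3}
$$

**Assumption 2.3 (Step size).** The steps are deterministic and satisfy $0<\alpha_ne^{-c_*\alpha_n}\le\alpha_{n+1}\le\alpha_n$ and $\sum_n\alpha_n^q\le1$ for a fixed integer $q\ge3$. Here $c_*=\mu/4$ under (R1) and (R3), and $c_*=\mu\min(4,\gamma)/16$ under (R2).

This covers $\alpha_n=\alpha_0(1+n/n_0)^{-p}$ with $0<p\le1$, provided $n_0\ge1/(c_*\alpha_0)$ and $n_0$ is bounded by a fixed power of $1/\alpha_0$. Motion along $\mathcal M$ takes place in the *slow time* $t_n=\sum_{i<n}\alpha_i^2$.

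Assumptions 2.1–2.3 hold throughout Sections 3 and 4. Constants $c,C>0$ depend only on $f$, $\mathcal M$, $\Sigma$, the moment bounds, $q$, $s$ and $\gamma$. We always take $\delta_0$ below a threshold with the same dependence, and $\alpha_0$ below a threshold that may also depend on $\kappa$.

## 3. Convergence to the saddle manifold

When considering a single step, we drop the index $n$ and write
$$
g=\nabla f(x),\qquad Q=I-P,\qquad R=I-2P,\qquad e=\|P-P_-(y)\|.
$$
The matrices $H,P_-,\Pi,N,\Sigma$ without an argument are evaluated at $y$. Since $g=Hz+O(|z|^2)$ and $(I-2P_-)H=|H|$,
$$
Rg=|H|z+O\big(|z|(|z|+e)\big). \tag{3.1}
$$
In the tube, $\lambda_{k+1}(x)-\lambda_k(x)/2\ge\mu/4$. The $\sin\theta$ theorem [2] bounds the distance between two projections of equal rank by the residual divided by this separation. Hence
$$
P\text{ is }\delta\text{-accurate at }x\quad\Longrightarrow\quad\|P-P_-(x)\|\le4\delta/\mu. \tag{3.2}
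$$

Define $W(x,P)=|z|^2+b_0\|P-P_-(x)\|_F^2$, where $b_0>0$ under (R2) and $b_0=0$ otherwise. We extend $W$ smoothly so that it stays bounded away from zero outside the tube and is constant for large $x$. Other locally defined functions are extended by fixed smooth cutoffs. Taylor's formula then applies to steps of any length. For a small $r>0$, put
$$
W_n=W(x_n,P_n),\qquad \tau=\inf\{n:W_n>r^2\},\qquad \mathcal E=\{\tau=\infty\}.
$$
The run is stopped at $\tau$. Under (R1) and (R3), $\tau$ depends only on the positions, and we set $P_\tau=P_{\tau-1}$.

Before $\tau$, the three rules give, respectively,
$$
e\le C(|z|+\alpha^s),\qquad e\le C\sqrt W,\qquad e\le C(|z|+\delta). \tag{3.3}
$$
In particular, for small $r$ the cutoffs equal one near every state visited before $\tau$.

**Lemma 3.1.** For suitable $b_0$ and $r$, on $\{\tau>n\}$,
$$
\mathbb E_n(W_{n+1}-W_n)\le-4c_*\alpha W_n+C\alpha^2,\qquad
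\mathbb E_n|W_{n+1}-W_n|^j\le C_j\big(\alpha\sqrt{W_n}+\alpha^2\big)^j .
$$

*Proof.* The second bound follows from Taylor's formula and $|\nabla W|\le C\sqrt W$. For the first, $\nabla|z|^2=2z$ and (3.1) show that the drift of $|z|^2$ is at most $-\frac32\mu\alpha|z|^2+C\alpha^2$. This settles (R1) and (R3).

For (R2), let $U=P-P_-(x)$ and $X=(I-P_-(x))UP_-(x)$. From $P^2=P$ we obtain
$$
U=X+X^\top+O(\|U\|^2),\qquad QH(x)P=H(x)X-XH(x)+O(\|U\|^2).
$$
The spectral gap gives $\langle X,H(x)X-XH(x)\rangle_F\ge\frac\mu2\|X\|_F^2$. By (2.2), for small $U$ the drift of $\|U\|_F^2$ is therefore at most
$$
-\tfrac12\gamma\mu\alpha\|U\|_F^2+C_1\alpha\|U\|_F|z|+C\alpha^2,
$$
where $C_1$ is independent of $b_0$ and $r$. Choose $b_0\le\gamma\mu^2/(2C_1^2)$, then choose $r$ small, and apply Young's inequality. ∎

From now on $W_0\le r^2/2$. Let $n_1$ be the first $n$ with $W_0\exp(-c_*\sum_{i<n}\alpha_i)\le\alpha_0$. It is finite because Assumption 2.3 forces $\sum\alpha_n=\infty$. Moreover, $t_{n_1}\le C\alpha_0\log(1/\alpha_0)\le1$.

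**Proposition 3.2.** We have $\mathbb P(\mathcal E)\ge1-C\alpha_0$, and $z_n\to0$ almost surely on $\mathcal E$. For $n\ge n_1$ and $j\ge1$,
$$
\mathbb E[W_n^j;\tau\ge n]\le C_j\alpha_n^j,\qquad \mathbb P(\tau=n+1)\le C_j\alpha_n^j,\qquad \mathbb P(n<\tau<\infty)\le C\alpha_n .
$$

The proof is in the Appendix. For steps of order $1/n$, this extends the mean-square rate $O(1/n)$ of [17] to the distance from a saddle manifold. All three rules have the same rate.

## 4. Motion along the saddle manifold

For $\varphi\in C^\infty(\mathcal M)$, let $\bar\varphi(x)=\varphi(y(x))$. At $y\in\mathcal M$ define
$$
u=\nabla\bar\varphi(y)\in T_y\mathcal M,\qquad G=\nabla^2\bar\varphi(y),\qquad T=\nabla^3f(y)[u,\cdot,\cdot],
$$
$$
S=(I-2P_-)\Sigma(I-2P_-),\qquad \Gamma=\int_0^\infty e^{-t|H|}NSNe^{-t|H|}\,dt .
$$
The generator of the limiting diffusion will be
$$
\mathcal L_\theta\varphi=\tfrac12\operatorname{tr}\big[(I-4\theta P_-)(\Sigma G-\Gamma T)\big]. \tag{4.1}
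$$

### 4.1. One step with a frozen unstable space

Let $\mathcal DF=\mathbb E_n[F(x_{n+1},P_n)-F(x_n,P_n)]$. On $\{\tau>n\}$, the symbol $\equiv$ denotes equality up to $O(\mathfrak r)$, where
$$
\mathfrak r=\alpha(|z|^2+\alpha)(|z|+e+\sqrt\alpha).
$$
All expressions are linear in $\varphi$, and we normalize $\|\varphi\|_{C^4}\le1$. For $F$ with bounded derivatives up to order three, Taylor's formula gives
$$
\mathcal DF\equiv-\alpha\langle\nabla_xF(x,P),Rg\rangle+\tfrac12\alpha^2\operatorname{tr}\big(S\,\nabla_x^2F(y,P_-)\big). \tag{4.2}
$$

We use two correctors. For a smooth matrix field $B$ on $\mathcal M$, let
$$
F_B(x)=z^\top K(y)z,\qquad K=\tfrac12\int_0^\infty e^{-t|H|}N(B+B^\top)Ne^{-t|H|}\,dt .
$$
The second corrector accounts for the tilt of $P$ towards the tangent space:
$$
h(x,P)=\langle w,z\rangle,\qquad w=w(y,P)=NPu+(NRN)^{-1}(NR\Pi)(\Pi P)(Pu). \tag{4.3}
$$
The inverse is taken on the normal space and exists for $e<1/2$. Each of the last three factors is smooth and $O(e)$. For a projection $P$,
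$$
NRw=NR(N+\Pi)Pu=-NPu. \tag{4.4}
$$
The cubic term in (4.3) makes this identity exact. This matters under (R3), where $e$ need not be bounded by any power of $\alpha$.

**Lemma 4.1.** Put $A=\langle Pu,Hz\rangle$ and $\chi=\operatorname{tr}(P_-\Sigma G)$. Then
$$
\begin{aligned}
\mathcal D\bar\varphi&\equiv-\tfrac12\alpha z^\top Tz+2\alpha A+\alpha^2\big(\tfrac12\operatorname{tr}(\Sigma G)-2\chi\big),\\
\mathcal DF_B&\equiv-\alpha z^\top Bz+\alpha^2\operatorname{tr}(B\Gamma),\\
\mathcal Dh&\equiv\alpha A-\alpha^2\chi .
\end{aligned}
$$

*Proof.* A function of $y(x)$ is constant on normal fibres. Its gradient is therefore tangent, and in particular $NGN=0$. By (3.1), a tangent vector $v$ of size $O(|z|)$ satisfies $\alpha\langle v,Rg\rangle\equiv0$.

For the first formula, $\nabla\bar\varphi(x)-u$ is such a vector. Since $Hu=0$ and $|Pu|\le Ce$,
$$
\langle u,Rg\rangle=\langle u,g\rangle-2\langle Pu,g\rangle=\tfrac12z^\top Tz-2A+O\big(|z|^2(|z|+e)\big).
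$$
Also, $P_-GP_-=0$ gives $\operatorname{tr}(SG)=\operatorname{tr}(\Sigma G)-4\chi$. Now apply (4.2).

For the second formula, $\nabla F_B(x)=2Kz+O(|z|^2)$ and $\nabla^2F_B(y)=2K$. The definition of $K$ gives $2z^\top K|H|z=z^\top Bz$ and $\operatorname{tr}(SK)=\operatorname{tr}(B\Gamma)$.

For the third formula, $w$ is normal and $Dy(x)$ has tangent range. Hence $\nabla_xh-w$ is tangent and $O(|z|)$. By (4.4),
$$
\langle w,Rg\rangle=\langle NRw,Hz\rangle+O(e|z|^2)=-A+O(e|z|^2).
$$
To find the Hessian, freeze $P=P_-(y)$ and displace $y$ by $v\in\mathbb R^d$. Then $z(y+v)=Nv+O(|v|^2)$, and $P_-u$ changes from $0$ to $P_-G\Pi v+O(|v|^2)$. As $P_-G\Pi=P_-G$,
$$
h(y+v,P_-)=v^\top P_-Gv+O(|v|^3).
$$
Thus $\frac12\operatorname{tr}(S\nabla_x^2h)=\operatorname{tr}(SP_-G)=-\chi$. ∎

Define the corrected test function
$$
\Phi=\Phi[\varphi]=\bar\varphi-2(1-\theta)h+F_B,\qquad B=-\tfrac12(I-4\theta P_-)T. \tag{4.5}
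$$
It satisfies $|\Phi-\bar\varphi|\le C\|\varphi\|_{C^1}|z|$ in the tube.

**Proposition 4.2.** With $J=\langle(H(x)P-PH(x))u,z\rangle$,
$$
\mathcal D\Phi\equiv\alpha^2\mathcal L_\theta\varphi(y)+2\theta\alpha J .
$$

*Proof.* Adding the formulas of Lemma 4.1 gives
$$
\mathcal D\Phi\equiv\alpha^2\big(\tfrac12\operatorname{tr}(\Sigma G)-2\theta\chi+\operatorname{tr}(B\Gamma)\big)+2\theta\alpha\big(A-z^\top P_-Tz\big).
$$
The first bracket is (4.1). Since $H(x)=H+O(|z|)$ and $H(x)u=Tz+O(|z|^2)$, the second bracket is $J+O(|z|^2(|z|+e))$. ∎

It remains to include the update of $P$. Write $\Delta\Phi_n=\Phi(x_{n+1},P_{n+1})-\Phi(x_n,P_n)$. We call a rule *consistent* if there are $\mathcal F_n$-measurable variables $\omega_n\ge0$, independent of $\varphi$ and zero on $\{\tau\le n\}$, with two properties. First, on $\{\tau>n\}$ and for $\|\varphi\|_{C^4}\le1$,
$$
\big|\mathbb E_n\Delta\Phi_n-\alpha_n^2\mathcal L_\theta\varphi(y_n)\big|\le\omega_n,\qquad \mathbb E_n|\Delta\Phi_n|^2\le C(\alpha_n^2+\omega_n). \tag{4.6}
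$$
Second,
$$
\sum_{\ell\le i<n}\mathbb E\,\omega_i\le C\varepsilon_\ell(1+t_n-t_\ell)\qquad(n_1\le\ell<n). \tag{4.7}
$$
Here $\theta$ and $\varepsilon_n$ are given by (2.3).

### 4.2. Exact and nearly exact unstable directions

**Proposition 4.3.** Rule (R1) is consistent.

*Proof.* For $\theta=1$, the function $\Phi$ does not depend on $P$. Also $\|H(x)P-PH(x)\|=\|QH(x)P\|\le\alpha^s$. Hence (4.6) holds with $\omega_n=C(\mathfrak r+\alpha^{1+s}|z|)$ on $\{\tau>n\}$. Proposition 3.2 and (3.3) give $\mathbb E\,\omega_n\le C\alpha_n^2\varepsilon_n$. ∎

### 4.3. Lagging unstable directions

#### 4.3.1. One eigenvector step per iteration

**Proposition 4.4.** Rule (R2) is consistent.

*Proof.* Put $V(x')=QH(x')P+PH(x')Q$. All $P$-derivatives of $h(x',P)$ are $O(\operatorname{dist}(x',\mathcal M))$. Thus (2.2) and the centering of $Z_{n+1}$ yield
$$
\mathbb E_n[h(x_{n+1},P_{n+1})-h(x_{n+1},P)]\equiv-\gamma\alpha\,\mathbb E_n\,\partial_Ph(x_{n+1},P)[V(x_{n+1})].
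$$
Both $\partial_Ph$ and $V$ are Lipschitz in the position, and both are $O(|z|+e)$ at $x$. We may therefore replace $x_{n+1}$ by $x$ on the right, at a cost $O(\mathfrak r)$.

By (4.3), $\partial_Ph(x,P)[V]=\langle Vu,z\rangle+O(e^2|z|)$. Moreover,
$$
V(x)=2QH(x)P-\big(H(x)P-PH(x)\big),\qquad |QH(x)Pu|\le\|QH(x)P\|\,|Pu|\le Ce(|z|+e).
$$
The update of $P$ thus changes $h$ in conditional mean by $\gamma\alpha J+O(\alpha(|z|+e+\sqrt\alpha)^3)$. With Proposition 4.2,
$$
\mathbb E_n\Delta\Phi_n=\alpha^2\mathcal L_\theta\varphi(y)+2\big(\theta-\gamma(1-\theta)\big)\alpha J+O\big(\alpha(|z|+e+\sqrt\alpha)^3\big).
$$
The coefficient of $J$ vanishes because $\theta=\gamma/(1+\gamma)$. The remainder has expectation $O(\alpha^{5/2})$ by Proposition 3.2 and (3.3). Finally, $\mathbb E_n|\Delta\Phi_n|^2\le C\alpha^2$ since $\Phi$ is Lipschitz. ∎

#### 4.3.2. Warm start with a loose tolerance

Under (R3) we have $\theta=0$, so only the jumps of $h$ at refreshes remain to be estimated. Let $I_m$ indicate a refresh at time $m<\tau$, and define
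$$
\mathcal B_n=\big\{\tau>n,\ \operatorname{dist}(x_{n+1},\mathcal M)+|x_{n+1}-x_n|>\alpha_n^{2\eta}\delta_{n+1}\big\}.
$$
The threshold is at least $\frac12\alpha_n^{1/2-\eta}$. Proposition 3.2 and Markov's inequality give $\mathbb P(\mathcal B_n)\le C\alpha_n^3$ for $n\ge n_1$.

**Lemma 4.5 (Number of refreshes).** For $n_1\le\ell<n$,
$$
\mathcal N:=\mathbb E\sum_{\ell<m\le n}\delta_m^2I_m\le C\kappa^{-3}(1+t_n-t_\ell).
$$

*Proof.* Let $Y(x,P)\in\mathbb R^d$ be obtained by applying (4.5) to the coordinate functions. It is bounded, and $|Y-x|\le C|z|$ in the tube. Let $m(i)$ be the last refresh time up to $i$, or $0$ if there is none. Consider the bounded nonnegative process
$$
\Psi_i=|Y(x_i,P_i)-x_{m(i)}|^2+\delta_{m(i)}^2,
$$
stopped at $\tau$. Split each increment into the move of $x$ and the possible refresh. By Proposition 4.2, the move increases $\Psi$ in conditional mean by at most $C(\alpha_i^2+\mathfrak r_i)$. The expectation of this bound is $O(\alpha_i^2)$.

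Write $m=m(i)$. A refresh at time $i+1$ decreases $\Psi$ by at least
$$
\Big(\tfrac12|x_{i+1}-x_m|^2+\delta_m^2-\delta_{i+1}^2\Big)-C|z_{i+1}|^2. \tag{4.8}
$$
The bracket is always nonnegative.

Suppose that the refresh at $m$ had a margin. The projection $P_i=P_m$ fails one of the two accuracy tests at $x_{i+1}$. If it fails the residual test, then
$$
\delta_{i+1}<(1-\kappa)\delta_m+C|x_{i+1}-x_m| .
$$
If it fails the second test, then $|x_{i+1}-x_m|\ge c$. Indeed, (3.2) gives $v^\top H(x_m)v\le(\lambda_k(x_m)+C\delta_m)|v|^2$ on its range, while $H$ and $\lambda_k$ are Lipschitz. In both cases,
$$
\kappa\delta_m\le C|x_{i+1}-x_m|+(\delta_m-\delta_{i+1}).
$$
Since $(\delta_m-\delta_{i+1})^2\le\delta_m^2-\delta_{i+1}^2$, the bracket in (4.8) is then at least $c\kappa^2\delta_m^2$.

Refreshes with a margin account for at least $\kappa\mathcal N$ of the expected sum. Every refresh in $(\ell,n]$ except the last is followed by another in that interval. Also,
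$$
|z_{i+1}|^2I_{i+1}\le\alpha_0^{4\eta}\delta_{i+1}^2I_{i+1}+C\mathbf 1_{\mathcal B_i}.
$$
Summing the increments of $\Psi$ therefore gives
$$
c\kappa^2(\kappa\mathcal N-\delta_0^2)\le C(1+t_n-t_\ell)+C\alpha_0^{4\eta}\mathcal N .
$$
For small $\alpha_0$, the last term is absorbed on the left. ∎

**Proposition 4.6.** Rule (R3) is consistent.

*Proof.* At a refresh, (3.2) gives $\|P_{n+1}-P_n\|\le C(\delta_{n+1}+|x_{n+1}-x_n|)$. Since $\partial_Ph=O(|z|)$,
$$
|h(x_{n+1},P_{n+1})-h(x_{n+1},P_n)|\le C\big(\alpha_n^{2\eta}\delta_{n+1}^2I_{n+1}+\mathbf 1_{\mathcal B_n}\big)=:\zeta_{n+1}.
$$
The variable $\zeta_{n+1}$ is bounded, so Proposition 4.2 gives (4.6) with $\omega_n=C(\mathfrak r_n+\mathbb E_n\zeta_{n+1})$ on $\{\tau>n\}$. By (3.3) and Proposition 3.2, $\mathbb E[\mathfrak r_n;\tau>n]\le C\alpha_n^2\delta_n$. By Lemma 4.5,
$$
\sum_{\ell\le i<n}\mathbb E\zeta_{i+1}\le C\kappa^{-3}\alpha_\ell^{2\eta}(1+t_n-t_\ell).
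$$
This proves (4.7) once $\alpha_0^\eta\le\kappa^3$. ∎

*Remark.* The term $A=\langle Pu,Hz\rangle$ explains why the rules differ. The displacement $z$ is of order $\sqrt\alpha$, and so is the resulting tilt of the exact eigenvectors. Their correlation produces a drift of order $\alpha^2$ per step. A much larger tilt has no such effect if it stays fixed while $z$ fluctuates.

### 4.4. Distribution of the selected saddle

The block $\Pi G\Pi$ is the Riemannian Hessian of $\varphi$, and $NGN=0$. Differentiating $N\nabla\bar\varphi=0$ along $\mathcal M$ shows that $NG\Pi$ involves only first derivatives of $\varphi$. Hence $\mathcal L_\theta$ has principal part $\frac12\operatorname{tr}(\Pi\Sigma\Pi\operatorname{Hess}\varphi)$ and is elliptic.

We use the standard theory of smooth elliptic diffusions on compact connected manifolds. There are a unique invariant probability measure $\pi_\theta$ and a number $\lambda>0$ such that, for smooth $\psi$ and every $j$,
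$$
\|e^{t\mathcal L_\theta}\psi-\pi_\theta(\psi)\|_{C^j}\le C_{\psi,j}e^{-\lambda t}\qquad(t\ge0). \tag{4.9}
$$

**Proposition 4.7 (Isotropic noise).** If $\Sigma=\sigma^2I$ on $\mathcal M$, then
$$
\mathcal L_\theta\varphi=\frac{\sigma^2}{2\rho_\theta}\operatorname{div}_{\mathcal M}(\rho_\theta\nabla_{\mathcal M}\varphi).
$$
In particular, $d\pi_\theta\propto\rho_\theta\,d\mathrm{vol}$.

*Proof.* We have $\operatorname{tr}G=\Delta_{\mathcal M}\varphi$, $\operatorname{tr}(P_-G)=0$ and $\Gamma=\frac12\sigma^2|H|^\dagger$, where $\dagger$ denotes the pseudoinverse. The matrix $T$ is the derivative of $H$ in the direction $u$. Jacobi's formula on the positive and negative spectral subspaces gives
$$
\operatorname{tr}\big((N-P_-)|H|^\dagger T\big)=\partial_u\log D_+,\qquad \operatorname{tr}\big(P_-|H|^\dagger T\big)=-\partial_u\log D_- .
$$
Substitution into (4.1) yields $\mathcal L_\theta\varphi=\frac12\sigma^2(\Delta_{\mathcal M}\varphi+\partial_u\log\rho_\theta)$. ∎

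**Proposition 4.8 (Uniform diffusion approximation).** For $\psi\in C^\infty(\mathcal M)$ and $n_1\le\ell\le n$,
$$
\Big|\mathbb E\big[\psi(y_n)-(e^{(t_n-t_\ell)\mathcal L_\theta}\psi)(y_\ell);\ \mathcal E\big]\Big|\le C_\psi\varepsilon_\ell .
$$

*Proof.* For $\ell\le i\le n$, put
$$
\varphi_i=e^{(t_n-t_i)\mathcal L_\theta}\psi-\pi_\theta(\psi),\qquad a_i=\mathbb E\big[\Phi[\varphi_i](x_i,P_i);\tau>i\big],
$$
and let $\beta_i=e^{-\lambda(t_n-t_{i+1})}$. The difference $a_{i+1}-a_i$ has three parts.

1. The change of state, with test function $\varphi_{i+1}$, contributes $\mathbb E[\alpha_i^2\mathcal L_\theta\varphi_{i+1}(y_i);\tau>i]+O(\beta_i\mathbb E\omega_i)$, by (4.6) and (4.9).
2. The change of test function contributes $\mathbb E[\Phi[\varphi_{i+1}-\varphi_i](x_i,P_i);\tau>i]$. In $C^1$ we have $\varphi_{i+1}-\varphi_i=-\alpha_i^2\mathcal L_\theta\varphi_{i+1}+O(\beta_i\alpha_i^4)$. This part therefore cancels the main term of the first, up to $O(\beta_i\alpha_i^{5/2})$.
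3. Exit at time $i+1$ contributes $O(\beta_i\mathbb P(\tau=i+1))=O(\beta_i\alpha_i^3)$.

Hence $|a_{i+1}-a_i|\le C_\psi\beta_i(\mathbb E\omega_i+\alpha_i^{5/2})$. Group the indices by the integer part $j$ of $t_n-t_{i+1}$. By (4.7), group $j$ contributes at most $C_\psi e^{-\lambda j}\varepsilon_\ell$, so $|a_n-a_\ell|\le C_\psi\varepsilon_\ell$.

At the two endpoints, replace $\Phi[\varphi_i]$ by $\varphi_i(y_i)$ and $\{\tau>i\}$ by $\mathcal E$. By Proposition 3.2, this costs $O(\sqrt{\alpha_\ell})=O(\varepsilon_\ell)$. ∎

These propositions combine to give the main result.

**Theorem 4.9 (Selection of the saddle).** Let Assumptions 2.1–2.3 hold, and run (2.1) with one of the rules (R1)–(R3). Suppose that $W_0\le r^2/2$, that $\alpha_0$ is small enough and, under (R3), that $\delta_0$ is small enough. Let $\theta$ and $\varepsilon_n$ be as in (2.3). Then $\mathbb P(\mathcal E)\ge1-C\alpha_0$, and the following hold for every $\psi\in C^\infty(\mathbb R^d)$.

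(i) For all $0\le\ell\le n$,
$$
\big|\mathbb E[\psi(x_n)\mid\mathcal E]-\pi_\theta(\psi)\big|\le C_\psi\big(\varepsilon_\ell+e^{-\lambda(t_n-t_\ell)}\big).
$$

(ii) If $\sum\alpha_n^2<\infty$, then almost surely on $\mathcal E$ the iterates converge to a saddle $x_\infty\in\mathcal M$, and (i) holds with $n=\infty$.

(iii) If $\sum\alpha_n^2=\infty$ and $\varepsilon_n\to0$, then the law of $x_n$ given $\mathcal E$ converges to $\pi_\theta$. If moreover $\varepsilon_n=O(\alpha_n^\beta)$ for some $\beta>0$, then almost surely on $\mathcal E$,
$$
\frac1{t_n}\sum_{i<n}\alpha_i^2\psi(x_i)\longrightarrow\pi_\theta(\psi).
$$

For $\Sigma=\sigma^2I$, the measure $\pi_\theta$ has density proportional to $D_+^{-1/2}D_-^{1/2-2\theta}$.

*Proof.* For $\ell\ge n_1$, part (i) follows from Propositions 3.2 and 4.8 and from (4.9). If $\ell<n_1\le n$, apply that case with $n_1$ in place of $\ell$ and use $t_{n_1}\le1$. If $n<n_1$, the bound is trivial.

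For (ii), split $\Delta\Phi_i\mathbf 1_{\tau>i}$ into its conditional mean and a martingale difference. By (4.6) and (4.7), the means are almost surely absolutely summable, and the martingale is bounded in $L^2$. Thus $\Phi(x_n,P_n)$ converges on $\mathcal E$. Take $\varphi$ to be each coordinate function and use $z_n\to0$. Dominated convergence then extends (i) to $n=\infty$.

The first claim of (iii) follows from (i) by letting $n\to\infty$ and then $\ell\to\infty$. For the second we use weighted averages as in [10]. By (4.9), the equation $\mathcal L_\theta\varphi=\psi-\pi_\theta(\psi)$ has a smooth solution. Since $\alpha_i\le(i+1)^{-1/q}$ and $t_i\le i$, we have $\varepsilon_i=O(t_i^{-\beta/q})$. Applying (4.6) and (4.7) on unit intervals of slow time gives
$$
\sum_i\frac{\mathbb E\omega_i}{t_{i+1}}<\infty,\qquad \sum_i\frac{\mathbb E[|\Delta\Phi_i|^2;\tau>i]}{t_{i+1}^2}<\infty .
$$
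The function $\Phi$ is bounded. Martingale convergence and Kronecker's lemma therefore give $t_n^{-1}\sum_{i<n}\alpha_i^2\mathcal L_\theta\varphi(y_i)\to0$ almost surely on $\mathcal E$. Since $z_i\to0$, the claim follows.

The final assertion is Proposition 4.7. ∎

For example, take $\alpha_n=\alpha_0/(1+\alpha_0^3n)$, a schedule of the form used in [17]. Then $1/\alpha_0\le t_\infty<\infty$. With high probability the algorithm converges to one saddle, whose law is $\pi_\theta$ up to a weak error $O(\varepsilon_0)$. A fixed small tolerance $\delta$ gives $\pi_0$ up to $O(\delta)$ as $\alpha_0\to0$, while exact eigenvectors give $\pi_1$. Tightening a fixed tolerance therefore brings the small-step limit closer to $\pi_0$, and in general does not recover the algorithm with exact eigenvectors.

*Remark.* Two of these densities occur in reaction-rate theory when $k=1$. Rule (R3) gives
$$
\rho_0=|\lambda_1|\,(D_+D_-)^{-1/2}.
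$$
This is the function integrated over a saddle manifold in the Eyring–Kramers formula of Assal, Bony and Michel [1, Theorem 1.7]. Rule (R2) with $\gamma=1/3$ gives $D_+^{-1/2}$, the saddle weight of harmonic transition state theory [18].

## 5. Examples

The following examples are solved analytically. In all of them $\Sigma=\sigma^2I$.

### 5.1. A ring of transition states

In cylindrical coordinates $(\varrho,\vartheta,x_3)$ near the unit circle, let
$$
f=-\tfrac12e^{a\cos\vartheta}(\varrho-1)^2+\tfrac12x_3^2,\qquad a>0 .
$$
The circle consists of index-1 saddles, and $\rho_\theta=\exp\big((\tfrac12-2\theta)a\cos\vartheta\big)$. For large $a$, a loose tolerance selects $\vartheta\approx0$, and exact eigenvectors select the opposite point $\vartheta\approx\pi$. Under (R2) the preference reverses at $\gamma=1/3$, where the law is uniform.

### 5.2. A nearly degenerate ridge

The effect persists when the degeneracy is lifted by an amount comparable to the step size.

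**Proposition 5.1.** Let $f_1$ be smooth with bounded derivatives. Apply the algorithm to $f+\alpha f_1$, with constant step $\alpha$, for at most $\alpha^{-q}$ iterations. Let $\mathcal E$ be the event of no exit during the run. Then $\mathbb P(\mathcal E)\ge1-C\alpha$, and Theorem 4.9(i) holds with limiting density proportional to $\rho_\theta e^{-2f_1/\sigma^2}$. The constants may now depend on $f_1$.

*Proof.* The preceding proofs apply to finite runs, with sums restricted to the run. The Hessian changes by $O(\alpha)$. This adds $O(\alpha)$ to (3.2) and to the residuals, and $O(\alpha^2)$ to (2.2). All these changes are within the existing error bounds.

The change of gradient adds $O(\alpha^2)$ to the drift in Lemma 3.1, and adds $-\alpha^2\langle\nabla_xF,R\nabla f_1\rangle$ to (4.2). For $F=h$ and $F=F_B$, the latter term is $O(\mathfrak r)$, because $\nabla_xF=O(|z|+e)$. For $F=\bar\varphi$, it equals $-\alpha^2\langle u,\nabla f_1(y)\rangle+O(\mathfrak r)$. The generator therefore becomes $\mathcal L_\theta\varphi-\langle\nabla f_1,\nabla_{\mathcal M}\varphi\rangle$. By Proposition 4.7, it has the stated invariant density. ∎

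The new factor is the Boltzmann weight of the objective at temperature $\alpha\sigma^2/2$.

### 5.3. Loss landscape of a linear network

A two-layer linear network with one hidden unit and whitened data leads to
$$
f(a,b)=\tfrac12\|\Lambda-ab^\top\|_F^2,\qquad x=(a,b)\in\mathbb R^m\times\mathbb R^m,
$$
where $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)$ and $\Lambda_1>\dots>\Lambda_m>0$. Fix $1\le k<m$ and put $j=k+1$. The noncompact curve
$$
\mathcal M=\big\{\sqrt{\Lambda_j}\,(\nu\,\mathbf e_j,\ \nu^{-1}\mathbf e_j):\nu>0\big\}
$$
consists of index-$k$ saddles, which all represent the same linear map.

**Proposition 5.2.** Start at $x_0\in\mathcal M$ with $P_0=P_-(x_0)$, and use a constant step $\alpha$. Under (R3), let $\delta_0\to0$ as $\alpha\to0$. The density $\rho_\theta$ is integrable exactly when $\theta<1/2$, and we then write $\pi_\theta$ for its normalization. For every $L>0$,
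$$
\lim_{t\to\infty}\lim_{\alpha\to0}\mathbb P\big(|x_{\lfloor t/\alpha^2\rfloor}|\le L\big)=
\begin{cases}\pi_\theta(|x|\le L),&\theta<1/2,\\ 0,&\theta\ge1/2.\end{cases}
$$

The proof is in the Appendix. The weights remain tight under a loose tolerance and under (R2) with $\gamma<1$. With exact eigenvectors, or with $\gamma\ge1$, they tend to infinity in probability.

## 6. Conclusion and discussion

We have determined the distribution of the saddle returned by stochastic saddle search on a Morse–Bott manifold (Theorem 4.9). The three eigenvector rules approach the manifold at the same rate, but select different saddles on it. For a tolerance $\alpha^s$, the law changes at $s=1/2$. For a single eigenvector step, it varies continuously between the two extremes.

The results are local, and they require more smoothness and more noise moments than the convergence theory in [17]. We have not treated tolerances comparable to $\sqrt\alpha$, or loose-tolerance solvers without a margin. Assumption 2.2 also excludes noise with no tangential component, such as mini-batch noise along an exact symmetry of every sample loss. The estimates (4.6) and (4.7) do not use ellipticity and remain valid in that case. The long-time behavior of the resulting degenerate generator is left open.

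## Appendix: Deferred proofs

### Proposition 3.2

*Proof.* For an integer $j\ge2$, Taylor's formula and Lemma 3.1 give, on $\{\tau>n\}$,
$$
\mathbb E_nW_{n+1}^j\le(1-4jc_*\alpha)W_n^j+C_j\big(\alpha^2W_n^{j-1}+\alpha^4W_n^{j-2}+\alpha^jW_n^{j/2}+\alpha^{2j}\big).
$$
Each term in the last bracket is at most $\alpha\cdot\alpha^iW_n^{j-i}$ for some $0<i\le j$. Young's inequality yields
$$
\mathbb E_nW_{n+1}^j\le e^{-2jc_*\alpha}W_n^j+C_j\alpha^{j+1}.
$$
Put $v_n=\alpha_n^{-j}\mathbb E[W_n^j;\tau\ge n]$. By Assumption 2.3, $v_{n+1}\le e^{-jc_*\alpha_n}v_n+C_j\alpha_n$. Hence
$$
v_n\le(W_0/\alpha_0)^j\exp\Big(-jc_*\sum_{i<n}\alpha_i\Big)+C_j .
$$
This proves the moment bound for $n\ge n_1$. Other exponents follow from Hölder's inequality.

Since $W_\tau>r^2$, Markov's inequality gives $\mathbb P(\tau=n+1)\le C_j\alpha_n^j$. Summing with $j=q+1$ gives $\mathbb P(n<\tau<\infty)\le C\alpha_n$. With $j=q$, we get $\mathbb E[\sum_nW_n^q;\mathcal E]<\infty$, so $z_n\to0$ almost surely on $\mathcal E$.

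To bound the total exit probability, put $V_n=(W_n-r^2/2)_+$ and $j=q+1$. On $\{\tau>n\}$, Lemma 3.1 gives
$$
\mathbb E_nV_{n+1}^j-V_n^j\le-c\alpha V_n^{j-1}+C\alpha^2V_n^{j-2}+C\alpha^j\le C'\alpha^j .
$$
The last step holds because the first two terms have a nonpositive sum unless $V_n\le C\alpha/c$. Since $V_0=0$ and $V_\tau\ge r^2/2$, we conclude that $\mathbb P(\tau<\infty)\le C\sum_n\alpha_n^{q+1}\le C\alpha_0$. ∎

### Proposition 5.2

*Proof.* On $\mathcal M$, the Hessian splits into $2\times2$ blocks in the variables $(a_i,b_i)$. Their diagonal entries are $|b|^2$ and $|a|^2$. The off-diagonal entry is $-\Lambda_i$ for $i\ne j$ and $\Lambda_j$ for $i=j$. Each block has trace $|x|^2$ and constant determinant $\Lambda_j^2-\Lambda_i^2$.

For $i\le k$, the eigenvalues are comparable to $|x|^2$ and $-|x|^{-2}$. For $i=j$, they are $0$ and $|x|^2$. For $i>j$, they are positive with constant product. Thus the Morse–Bott condition holds, and
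$$
D_+\asymp|x|^{2k+2},\qquad D_-\asymp|x|^{-2k},\qquad \rho_\theta\asymp|x|^{2k(2\theta-1)-1}.
$$
Arc length $\varsigma$ satisfies $|x|\asymp1+|\varsigma|$. Hence $\rho_\theta$ is integrable exactly when $\theta<1/2$.

The generator is $\frac{\sigma^2}{2\rho_\theta}\partial_\varsigma(\rho_\theta\partial_\varsigma)$. For large $|\varsigma|$ we have $\rho_\theta(\varsigma)^{-1}|\int_0^\varsigma\rho_\theta|\ge c|\varsigma|$, so the diffusion does not explode, by Feller's test. For such a one-dimensional diffusion, the law at time $t$ converges to the normalized speed measure if that measure is finite. Otherwise the probability of each compact set tends to zero. It remains to prove that $x_{\lfloor t/\alpha^2\rfloor}$ converges in law to the diffusion at time $t$.

Let $\psi\ge0$ be smooth with compact support in $\mathbb R^d$. Let $\mathcal I\subset\mathcal M$ be a bounded open arc containing $x_0$ and $\mathcal M\cap\operatorname{supp}\psi$. Stop the algorithm also when $y_i$ leaves $\mathcal I$. The estimates of Sections 3 and 4.1–4.3 are local. They hold up to this stopping time, with constants depending on $\mathcal I$ and with $n_1=0$.

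Repeat the proof of Proposition 4.8 with $\varphi_i=e^{(t_n-t_i)\mathcal L_{\mathcal I}}\psi$, where $\mathcal L_{\mathcal I}$ is $\mathcal L_\theta$ with Dirichlet conditions on $\mathcal I$. These functions are smooth up to the boundary, and we extend them smoothly beyond it. The only new term comes from exit through an endpoint. As $\varphi_i$ vanishes there, this term is bounded by
$$
C\,\mathbb E\max_i\big(|x_{i+1}-x_i|+|z_i|\big)\le C(t\alpha^{-2}\alpha^4)^{1/8}\longrightarrow0 .
$$
Here the maximum is over the steps before stopping, and we used eighth moments. Consequently,
$$
\liminf_{\alpha\to0}\mathbb E\psi(x_{\lfloor t/\alpha^2\rfloor})\ge(e^{t\mathcal L_{\mathcal I}}\psi)(x_0).
$$
As $\mathcal I$ increases to $\mathcal M$, the right side increases to $(e^{t\mathcal L_\theta}\psi)(x_0)$. The diffusion has total mass one, so these lower bounds imply weak convergence. Its law at time $t>0$ has a density and does not charge the finite set $\mathcal M\cap\{|x|=L\}$. ∎
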